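# Three Regimes, Two Mechanisms: A Short Proof of Identifiability from Binary Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that acts on its environment rarely knows which causal variables it affects. Lippe et al. (2023) state that these variables are nevertheless identifiable if each switches between two mechanisms in its own pattern, and the mechanisms have either *dynamics variability* or *time variability*. In this paper, we replace their proof by a short pigeonhole argument: among three regimes, an estimated variable must use one of its two mechanisms twice. The theorem cannot be proved exactly as printed, since both alternatives have Gaussian counterexamples. We therefore prove a corrected statement. For time variability, it covers the setting that the original proof treats, needs no differentiability of the observation function, and allows arbitrary state-dependent interactions when the mechanisms are analytic in the previous state. For dynamics variability, we give two repairs, each with a proof of a few lines.

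## 1 Introduction

Causal representation learning seeks the variables that generate high-dimensional observations such as images. Without further structure, many entangled representations explain the same data (Hyvärinen and Pajunen, 1999). One source of structure is an observed regime, such as an action, that changes the distribution of the variables (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020).

In their work on BISCUIT, Lippe et al. (2023) let the regime act on each variable through one unobserved bit. Their main theorem allows as few as $\lfloor\log_2K\rfloor+2$ regimes for $K$ variables, and it includes additive Gaussian noise. Its proof takes five lemmas and about ten pages, mostly spent on matching the estimated bits with the true ones.

In this paper, we show that no matching is needed. We compare two regimes in which one *estimated* bit is the same. Their likelihood ratio does not depend on the corresponding estimated variable. This constrains only the true mechanisms, to which time variability applies directly.

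The printed theorem is false, however, so our result necessarily falls short of its literal statement. The original proof uses an unstated hypothesis in each of its two branches, and neither can simply be dropped. We contribute the following:

- We prove identifiability under time variability in three elementary steps, using only continuity of the map between the two representations.
- We extend the result to state-dependent interactions, which the original statement allows but its proof does not handle.
- We refute both alternatives of the printed theorem, and prove two valid versions of the one on dynamics variability.

## 2 Preliminaries

We use the setup of Lippe et al. (2023). A model $\mathcal M$ has latent variables $C^t\in\mathcal C\subseteq\mathbb R^K$ and an observed regime $R^t$ in an arbitrary set $\mathcal R$. The observations are $X^t=g(C^t)$, with $g$ injective. Write $z$ for the current state, $c$ for the previous state, and $r$ for the regime. The dynamics are

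$$
p(z\mid c,r)=\prod_{k=1}^K p_k\big(z_k\mid c,f_k(r,c)\big),\qquad f_k(r,c)\in\{0,1\}.
$$

The effect of an interaction on variable $k$ is

$$
\Delta_k(x\mid c)=\log p_k(x\mid c,1)-\log p_k(x\mid c,0).
$$

Primes on $\Delta_k$ denote derivatives in $x$.

An estimated model $\widehat{\mathcal M}$ has the same form, with hats on its components and with current state $y$. The two representations are related by $z=T(y)$, where $T=g^{-1}\circ\hat g$. We index both models by the true previous state $c$, which corresponds to the estimated state $T^{-1}(c)$.

Throughout, $\mathcal C$ and $\hat{\mathcal C}$ are products of open intervals on which the densities are positive. The functions $\Delta_k$ and $\hat\Delta_k$ are differentiable in $x$, and $T:\hat{\mathcal C}\to\mathcal C$ is a continuous bijection. Lippe et al. ask that $g$ be differentiable almost everywhere, but their proof takes $T$ to be a differentiable bijection. Section 5.3 shows that continuity cannot be omitted.

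## 3 Identifying Causal Variables

We recall the definitions, explain the argument for Gaussian noise, and then state the result.

### 3.1 Identifiability Class and Definitions

**Definition 3.1.** The model $\widehat{\mathcal M}$ *identifies* $\mathcal M$ if there are a permutation $\pi$ and invertible functions $t_k$ with $T_k(y)=t_k(y_{\pi(k)})$ for all $k$ and $y$.

**Definition 3.2.** The model $\mathcal M$ has *distinct interaction patterns* if, for every $c$ and all $i\ne j$, the bit $f_i(\cdot,c)$ is not a function of the bit $f_j(\cdot,c)$.

The *interaction table* at a state $c$ records which true and estimated bits occur together:

$$
E(c)=\big\{\big(f(r,c),\hat f(r,c)\big):r\in\mathcal R\big\}\subseteq\{0,1\}^K\times\{0,1\}^K.
$$

We call its elements *rows*. There are only finitely many possible tables, even if $\mathcal R$ is infinite.

### 3.2 Intuition: Additive Gaussian Noise

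Suppose that the noise is isotropic Gaussian, and that an interaction shifts the mean of $z_k$ by $\delta_k(c)$. Lippe et al. (2023, Section 3.2) illustrate with two variables that a rotated coordinate has too many means to be described by one bit. Our proof is a general form of their picture.

Consider an estimated coordinate $y_l=\sum_kw_kz_k$. With distinct patterns, a pair of true bits $(f_i,f_j)$ takes at least three values, while the mean of $y_l$ takes at most two. Thus two regimes differ in $(f_i,f_j)$ and give $y_l$ the same mean. If $\epsilon$ is the difference of their true bit vectors, then

$$
\sum_k\epsilon_kw_k\delta_k(c)=0,\qquad(\epsilon_i,\epsilon_j)\ne(0,0).
$$

The same $\epsilon$ works at all states with the same table. If the shifts $\delta_k$ are linearly independent on those states, then $w_i=0$ or $w_j=0$. Hence $y_l$ cannot mix two causal variables. In the general proof, likelihood ratios take the place of means.

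### 3.3 Identifiability Result

In our notation, the printed theorem reads as follows.

**Claim 3.3** (Lippe et al., 2023, Theorem 3.3). *Assume:*

1. **(Observations)** *The two models have the same law of $X^t$ given $X^{t-1}$ and $R^t$.*
2. **(Distinct Interaction Patterns)** *$\mathcal M$ satisfies Definition 3.2.*

*Then $\widehat{\mathcal M}$ identifies $\mathcal M$ under either of these conditions:*

- **A (Dynamics Variability).** *Each $\Delta_k$ is twice differentiable, and for all $k$ and $x$ there is a state $c$ with $\Delta_k''(x\mid c)\neq0$.*
- **B (Time Variability).** *For every $z$, the $K$ functions $c\mapsto\Delta_k'(z_k\mid c)$ are linearly independent.*

Lippe et al. state B through the values of these functions at some $K+1$ states, which is equivalent. We say that *B holds on $S\subseteq\mathcal C$* if, for every $z$, the restrictions of the functions to $S$ are linearly independent.

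Section 5 refutes Claim 3.3 under A and under B. The corrected statement is the following, with proofs in Appendix A.

**Theorem 3.4.** *Under assumptions 1 and 2, $\widehat{\mathcal M}$ identifies $\mathcal M$ if one of the following holds:*

- **B′.** *B holds on a set of states that share one interaction table.*
- **A′.** *A holds and $T$ is affine.*
- **A″.** *$T$ is a diffeomorphism, and there is a state $c$ with two properties: the vectors $f(r,c)$, $r\in\mathcal R$, affinely span $\mathbb R^K$, and each $\Delta_k'(\cdot\mid c)$ has a zero but vanishes on no open interval.*

In two natural settings, B′ follows from the original condition B.

**Corollary 3.5.** *Under assumptions 1, 2 and B, $\widehat{\mathcal M}$ identifies $\mathcal M$ if either*

- *(a) $f$ and $\hat f$ do not depend on the previous state, or*
- *(b) each $\Delta_k'(x\mid c)$ is real-analytic in $c$.*

*In (b), it suffices that B and analyticity hold on one connected open set of states.*

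Case (a) is the setting treated by the original proof under B. Case (b) concerns the true mechanisms alone, and lets the interactions of both models depend on the state. It includes additive Gaussian noise with analytic, linearly independent mean shifts. Both cases retain the bound of $\lfloor\log_2K\rfloor+2$ regimes.

Condition A′ retains this bound too, but restricts the mixing. Condition A″ allows nonlinear mixing and covers Gaussian mechanisms whose variances change, but needs at least $K+1$ regimes.

## 4 Related Work

**Causal Representation Learning.** The model, the conditions A and B, and the insight that binary interactions give identifiability are due to Lippe et al. (2023). We know of no other proof of their theorem and of no earlier counterexample. The logarithmic number of regimes goes back to Lippe et al. (2022), who assume known targets. For unknown targets, Lee et al. (2026) obtain logarithmic bounds with linear mixing, and Cao et al. (2026) with paired observations. These results use different assumptions and do not contain the temporal result considered here.

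**Proof Techniques.** Comparing regimes through likelihood ratios is standard (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020; Varıcı et al., 2024), and Lippe et al. do so too. Like Lachapelle et al. (2026), they use linear independence to force zeros in a Jacobian. For smooth $T$, Corollary 3.5(a) can also be viewed as uniqueness of a three-way tensor decomposition (Harshman, 1972; Kruskal, 1977). The pigeonhole step makes such a theorem unnecessary. Our treatment of A″ adapts the idea of non-monotonic sufficient statistics from Khemakhem et al. (2020).

**Non-identifiability.** Measure-preserving maps are a classical source of spurious solutions (Hyvärinen and Pajunen, 1999). Buchholz et al. (2022, 2023) construct them as flows of vector fields. Section 5.1 applies their method to Euler's equations for a rigid body.

## 5 Counterexamples

In the constructions below, both latent spaces are $\mathbb R^K$, $g$ is the identity, and $\hat g=T$.

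### 5.1 Dynamics Variability

**Proposition 5.1.** *Claim 3.3 fails under A, even with Gaussian mechanisms, state-independent interactions, and a smooth diffeomorphism $T$.*

*Proof.* Let $K=3$, $\mathcal R=\{(0,0,0),(1,0,1),(0,1,1)\}$ and $f(r,c)=r$. Every pair of bits takes three values, so the patterns are distinct. Let the variables be centered Gaussians with inverse variances $1+r_1$, $1+r_2$ and $2+r_3$. Then $\Delta_k''=-1$, so A holds. Since $r_3=r_1+r_2$,

$$
p(z\mid c,r)\propto\exp\Big(-\tfrac{1+r_1}{2}(z_1^2+z_3^2)-\tfrac{1+r_2}{2}(z_2^2+z_3^2)\Big).
$$

The vector field $V(z)=(z_2z_3,\;z_1z_3,\;-z_1z_2)$ conserves $z_1^2+z_3^2$ and $z_2^2+z_3^2$. Its orbits are therefore bounded, and its time-one flow $T$ is a smooth diffeomorphism of $\mathbb R^3$. As $V$ has zero divergence, $T$ preserves volume, and hence all three distributions.

The estimated model with the same dynamics and $\hat g=T$ thus has the same likelihood. At the fixed point $(0,0,1)$, however,

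$$
DT=\exp(DV)=\begin{pmatrix}\cosh1&\sinh1&0\\ \sinh1&\cosh1&0\\0&0&1\end{pmatrix},
$$

so $T_1$ depends on two coordinates. ∎

### 5.2 Time Variability

**Proposition 5.2.** *Claim 3.3 fails under B, even with additive Gaussian noise, state-independent true interactions, and a linear map $T$.*

*Proof.* Let $K=4$. Write $e_k$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $\odot$ for the entrywise product. Let $\mathcal R$ consist of the eight vectors in $\{0,1\}^4$ with an odd number of ones, and let $f(r,c)=r$. Every pair of bits takes four values, so the patterns are distinct.

Let $\kappa(c)$ be the first index at which $c$ has its largest coordinate. Given $c$ and $r$, let $z$ be Gaussian with identity covariance and mean

$$
\mu(c,r)=d(c)\odot(\mathbf 1-2r),\qquad d(c)=\mathbf 1-2e_{\kappa(c)}.
$$

Then $\Delta_k(x\mid c)=-2d_k(c)\,x$. The four values of $d$ are orthogonal, so B holds.

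Let $T=I-\tfrac12\mathbf 1\mathbf 1^{\top}$, the orthogonal reflection that sends $\mathbf 1$ to $-\mathbf 1$. Each mean is a sign vector with an even number of minus signs. It is therefore either orthogonal to $\mathbf 1$ and fixed by $T$, or equal to $\pm\mathbf 1$ and negated by $T$. Set $\hat f(r,c)=r$ in the first case and $\hat f(r,c)=\mathbf 1-r$ in the second.

Now $y=T^{-1}z$ is Gaussian with identity covariance and mean $d(c)\odot(\mathbf 1-2\hat f(r,c))$. This is a model with binary interactions and the same likelihood, yet no entry of $T$ is zero. ∎

Since $\hat f(\cdot,c)$ permutes $\mathcal R$, the estimated model also has distinct patterns and satisfies B. The jumps of $d$ are inessential. We may multiply $d$ by a smooth scalar function that vanishes near the jumps and is nonzero somewhere in each of the four regions. Thus "analytic" cannot be replaced by "smooth" in Corollary 3.5(b).

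The example also shows that affinely spanning patterns alone do not rescue A. Fix $\kappa\equiv1$, and reparametrize each true variable by $z_k=x_k+e^{x_k}$. The interaction effects become $-2d_k(x_k+e^{x_k})$, so A holds. The set $\mathcal R$ affinely spans $\mathbb R^4$, but the two representations remain entangled.

### 5.3 Discontinuous Observation Functions

Let $K=2$, $\mathcal R=\{0,1\}^2$ and $f=\hat f=r$. Let $p_k(\cdot\mid c,0)$ be a fixed positive density that is constant on $[0,4\pi]$. Let $\Delta_k(x\mid c)$ equal $\cos(x-c_k)$ plus a normalizing constant. Then assumption 2 and B′ hold.

Let $T$ exchange $[0,2\pi)$ and $[2\pi,4\pi)$ by translation in the first coordinate whenever the second is positive, and fix all other points. This map preserves every conditional law and is differentiable almost everywhere, but it is not component-wise.

## 6 Conclusion

Identifiability from binary interactions follows from a count: two true bits separate three regimes, and one estimated bit cannot. Time variability turns this count into identifiability once it holds among states with a common interaction table. That requirement is automatic for state-independent interactions and for analytic mechanisms. Dynamics variability does not suffice by itself. It remains open which models without time variability are identifiable from at most $K$ regimes.

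# Appendix

## A Proofs

Section A.2 proves Theorem 3.4 under B′, and Section A.3 deduces Corollary 3.5. Section A.4 treats A′ and A″. None of the proofs relies on a result from the cited works.

### A.1 Glossary

| Notation | Meaning |
|---|---|
| $y$ and $z=T(y)$ | Estimated and true current state |
| $c$ | Previous state |
| $(a,\hat a)$ and $(b,\hat b)$ | Rows of an interaction table |
| $z_J$ and $T_J$ | The coordinates of $z$ and $T$ with indices in $J$ |
| $T_k$ depends on $y_l$ | $T_k$ is non-constant on some segment in direction $e_l$ |

### A.2 Proof Steps

The proof has three steps:

1. Both models have the same likelihood ratios.
2. Two rows agree in a given estimated bit and differ in a given pair of true bits.
3. The true variables whose bits differ do not depend on that estimated variable.

#### A.2.1 Likelihood ratios agree

**Lemma A.1.** *For any rows $(a,\hat a)$ and $(b,\hat b)$ of $E(c)$, and all $y$,*

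$$
\sum_k(a_k-b_k)\,\Delta_k\big(T_k(y)\mid c\big)=\sum_m(\hat a_m-\hat b_m)\,\hat\Delta_m(y_m\mid c).\tag{1}
$$

*Proof.* Take two regimes that produce these rows. Let $P,Q$ be the corresponding laws of $z$, and $\hat P,\hat Q$ those of $y$. The left side of (1) is $\log\frac{dP}{dQ}(T(y))$, and the right side is $\log\frac{d\hat P}{d\hat Q}(y)$. By assumption 1, the bijection $T$ carries $\hat P,\hat Q$ to $P,Q$. The two sides therefore agree almost everywhere, and by continuity everywhere. ∎

#### A.2.2 Three regimes, two mechanisms

**Lemma A.2.** *For all $l$ and $i\ne j$, each table $E(c)$ has two rows with $\hat a_l=\hat b_l$ and $(a_i,a_j)\ne(b_i,b_j)$.*

*Proof.* If the pair $(f_i(\cdot,c),f_j(\cdot,c))$ took at most two values, one of its bits would determine the other, contrary to assumption 2. So three rows give this pair three different values. Two of them agree in the $l$-th estimated bit. ∎

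#### A.2.3 Time variability separates the variables

**Lemma A.3.** *Let B holds on a set $S$ of states with a common table, and take two rows of this table with $\hat a_l=\hat b_l$. If $a_k\ne b_k$, then $T_k$ does not depend on $y_l$.*

*Proof.* Let $J=\{k:a_k\ne b_k\}$. For $c\in S$, define

$$
F_c(z_J)=\sum_{k\in J}(a_k-b_k)\,\Delta_k(z_k\mid c).
$$

By (1), $F_c(T_J(y))$ does not depend on $y_l$.

Fix $y$ and put $z=T(y)$. Since B holds on $S$, the gradients $\nabla F_c(z_J)$, $c\in S$, span $\mathbb R^J$. Stack $|J|$ of the functions $F_c$ into a map $F$ with invertible derivative at $z_J$. For all small $h\neq0$,

$$
F(z_J+h)-F(z_J)=DF(z_J)\,h+o(|h|)\ne0.
$$

But $F(T_J(y+se_l))$ is constant in $s$, and $T$ is continuous. Hence $T_J(y+se_l)=T_J(y)$ for all small $s$. As $y$ was arbitrary, $T_J$ is locally constant, and thus constant, on every segment in direction $e_l$. ∎

#### A.2.4 Putting everything together

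*Proof of Theorem 3.4 under B′.* By Lemmas A.2 and A.3, no two components $T_i,T_j$ depend on the same coordinate $y_l$. Each component depends on some coordinate, because $T$ is onto. There are $K$ components and $K$ coordinates, so $T_k(y)=t_k(y_{\pi(k)})$ for a permutation $\pi$. Since $T$ is a bijection between products, each $t_k$ is invertible. ∎

### A.3 Extension to State-Dependent Interactions

*Proof of Corollary 3.5.* In case (a), all states have the same table, so B′ holds.

In case (b), let $U$ be a connected open set on which B and analyticity hold. Split $U$ into finitely many classes according to the table $E(c)$. A finite union of nowhere dense sets is nowhere dense, so some class $S$ is dense in a nonempty open set $W\subseteq U$.

Fix $z$, and suppose that $\sum_k\lambda_k\Delta_k'(z_k\mid c)=0$ for all $c\in S$. This relation extends to $W$ by continuity, and to $U$ by analyticity. Since B holds on $U$, we get $\lambda=0$. Thus B holds on $S$, which gives B′. ∎

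### A.4 Dynamics Variability

*Proof of Theorem 3.4 under A′.* Fix $l$, and let $w$ be the $l$-th column of the constant matrix $DT$. Differentiating (1) in $y_l$ gives

$$
\sum_k(a_k-b_k)\,w_k\,\Delta_k'(z_k\mid c)=(\hat a_l-\hat b_l)\,\hat\Delta_l'(y_l\mid c),\tag{2}
$$

where $y_l=\alpha_0+\sum_k\alpha_kz_k$ is an affine function of $z$.

Suppose that $w_i$ and $w_j$ are nonzero for some $i\ne j$. By A, there is a state $c$ at which $\Delta_i'(\cdot\mid c)$ is non-constant. By assumption 2, $E(c)$ has two rows with $a_i\ne b_i$ and $a_j=b_j$. For these rows, (2) is a function of $y_l$ that varies with $z_i$ but not with $z_j$.

The first fact gives $\alpha_i\ne0$. The second gives $\alpha_j=0$, since otherwise this function of $y_l$ would be locally constant on an interval, and hence constant. Exchanging $i$ and $j$ gives $\alpha_i=0$, a contradiction. So no two components of $T$ depend on $y_l$, and the count in Section A.2.4 applies. ∎

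*Proof of Theorem 3.4 under A″.* Fix the state in A″ and drop it from the notation. The differences $a-b$ span $\mathbb R^K$. Linear combinations of (1) therefore give a constant matrix $M$ with

$$
\Delta_k(T_k(y))=\sum_lM_{kl}\,\hat\Delta_l(y_l)\qquad\text{for all }k.\tag{3}
$$

Differentiating yields

$$
\operatorname{diag}\big(\Delta_k'(z_k)\big)\,DT(y)=M\operatorname{diag}\big(\hat\Delta_l'(y_l)\big).
$$

Given $k$, choose $z$ with $\Delta_k'(z_k)\ne0$ and $\Delta_m'(z_m)=0$ for all $m\ne k$. The left side then has column space $\mathbb Re_k$. So some column $\pi(k)$ of $M$ is a nonzero multiple of $e_k$. These $K$ columns are different, and hence are all the columns of $M$.

By (3), $\Delta_k(T_k(y))$ is now a function of $y_{\pi(k)}$ alone. With $y_{\pi(k)}$ fixed, $T_k$ ranges over an interval on which $\Delta_k$ is constant. By A″, this interval is a single point. Thus $T_k(y)=t_k(y_{\pi(k)})$, and $t_k$ is invertible because $T$ is. ∎

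### A.5 Relation to the Previous Proof

**Time variability.** Lippe et al. (2023, Appendix B.2.6) compare regimes in which a *true* bit agrees. This produces equations in the estimated mechanisms, for which no variability is assumed. They must therefore transfer linear independence to the estimated model before they can match the bits and determine the Jacobian. Lemma A.2 makes an *estimated* bit agree, which removes these steps.

Their argument uses one coefficient matrix at all $K+1$ previous states, although its entries depend on the interaction values. It thereby assumes that these states share their interactions. Condition B′ makes this assumption explicit, and Proposition 5.2 shows that it cannot be dropped.

**Dynamics variability.** In their Appendix B.2.5, the term $\hat\Delta_m'(y_m\mid c)\,\partial y_m/\partial z_k$ is differentiated in $y_l$ for $l\ne m$, and the result is set to zero. This omits the derivative of the factor $\partial y_m/\partial z_k$. The step is valid for affine $T$, as in A′. Proposition 5.1 shows that for nonlinear $T$ the conclusion itself can fail.
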